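# A Short Proof that Symmetric Local Learning Yields the Symmetrized Successor Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear network with a recurrent and a feedforward layer can acquire successor representations through local plasticity. Keck, Barry, Doeller and Jost found that a time-symmetric rule learns the successor representation of the symmetrized environment. Their proof linearizes the mean dynamics, studies the spectrum of a Kronecker product, and invokes the Kushner–Clark theorem. Here, we give a proof that needs none of these steps. The resolvent identity shows that a weighted distance from the synaptic weights to their target is a Lyapunov function, wherever the network is defined. A telescoping sum then transfers this to the stochastic rule. We recover the full result, remove a spectral hypothesis, and cover networks with more cells than states. As a by-product, we find how much temporal asymmetry the recurrent rule can tolerate.

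# 1 Introduction

The successor representation (SR) describes a state by the discounted sum of the observations expected to follow it (Dayan, 1993). It has become a standard model of hippocampal place cells (Stachenfeld et al., 2017), which raises the question of how synapses could learn it. Fang et al. (2023) proposed a local rule for a recurrent network. Keck et al. (2024) added a feedforward layer, and let each layer combine that rule with its time reverse. Their main analytical result is that the network learns the SR of the corresponding combination of forward and backward transition probabilities. They compute the equilibria for general parameters, and obtain stability and convergence when the recurrent rule is symmetric.

The difficulty is that recurrent activity depends on the weights through a matrix inverse, so learning is nonlinear. Keck et al. (2024), whose proof is the only earlier one we know, therefore work with the Jacobian at an equilibrium. All our comparisons refer to their preprint of June 2024.

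For temporal difference (TD) learning, more direct arguments exist. In the linear case, distance to the fixed point decreases because a certain moment matrix is positive definite (Sutton, 1988; Tsitsiklis and Van Roy, 1997). This approach extends to dependent features (Wang and Zhang, 2026). For reversible chains that matrix is symmetric, and even nonlinear TD is a gradient descent (Ollivier, 2018). Closest in spirit to our calculation, Brandfonbrener and Bruna (2020) use homogeneity to express the derivative of a parameter norm through the network's output. The recurrent rule considered here is not a semi-gradient TD update, so these results do not apply to it directly.

Here, we show that the classical distance argument nevertheless works for the recurrent rule. The additional ingredient is to exchange two resolvents in the mean update, and to measure distance with the inverse second moment of the inputs.

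# 2 Results

## 2.1 Successor representations and the local rule

Let $S_t$ be an ergodic (irreducible and aperiodic) Markov chain on a finite set. Denote its transition matrix by $P$ and its stationary distribution by $\pi$, and let $\Pi=\operatorname{diag}(\pi)$. For real $\alpha,\beta$ with $\alpha+\beta\neq0$, put

$$P_{\alpha,\beta}=\frac{\alpha P+\beta\,\Pi^{-1}P^T\Pi}{\alpha+\beta}.\tag{1}$$

For $\alpha=\beta$, this is the average of the chain and its time reversal.

In state $s$, the two layers receive inputs $\phi(s)=\Phi e_s$ and $\psi(s)=\Psi e_s$, into which we absorb constant gain factors. Fix $\gamma_W,\gamma_V\in[0,1)$. The weights $z=(W,V)$ range over the open set $\Omega$ on which $R=R(W)=(I-\gamma_WW)^{-1}$ exists. The activities are

$$p(s)=R\phi(s),\qquad q(s)=\gamma_VVp(s)+\psi(s).\tag{2}$$

For a transition $s\to s'$, mark the activities in $s'$ by a prime. The update $f(z,s,s')=(\Delta_W,\Delta_V)$ is

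$$\begin{aligned}\Delta_W&=\alpha_W(p'-Wp)p^T+\beta_W(p-Wp')p'^T,\\ \Delta_V&=\alpha_V(q'-Vp)p^T+\beta_V(q-Vp')p'^T.\end{aligned}\tag{3}$$

As in the analysis of Keck et al. (2024, Eqs. 89–92), all activities within one update use the current weights. Learning proceeds by

$$z_{t+1}=z_t+\varepsilon_tf(z_t,S_t,S_{t+1}),\qquad \sum_t\varepsilon_t=\infty,\qquad\sum_t\varepsilon_t^2<\infty,\tag{4}$$

with deterministic $\varepsilon_t>0$. The *mean dynamics* are $\dot z=F(z)$, where $F$ is the stationary expectation of $f$. For $i\in\{W,V\}$ we write $a_i=\alpha_i+\beta_i$ and $P_i=P_{\alpha_i,\beta_i}$. Finally, $C=\mathbb E_\pi[\phi\phi^T]$.

## 2.2 Network converges to the symmetrized successor representation

Keck et al. assume that the quantities entering the update remain bounded. Accordingly, we call a run *bounded* if $W_t$, $V_t$ and $R(W_t)$ exist for all $t$ and form bounded sequences. The bound may depend on the run.

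**Theorem 1.** *Let $a_W,a_V\neq0$.*

*(a) The mean dynamics have an equilibrium $z^*$, and all equilibria produce the same activities $p^*,q^*$. If $\Phi$ has a left inverse, then*

$$p^*(s)=\Phi(I-\gamma_WP_W^T)^{-1}e_s,\qquad q^*(s)=\Psi(I-\gamma_VP_V^T)^{-1}e_s.\tag{5}$$

*Suppose in addition that $\alpha_W=\beta_W>0$ and $a_V>0$. Then $z^*$ can be chosen so that the following hold.*

*(b) The point $z^*$ is Lyapunov stable. If $C$ is invertible, it is the only equilibrium, it is exponentially stable, and all eigenvalues of the Jacobian at $z^*$ have negative real part.*

*(c) For any $z_0\in\Omega$ and any initial state, the activities converge to $p^*,q^*$ on almost every bounded run. If $C$ is invertible, then also $z_t\to z^*$ on these runs.*

*Part (b) and the first sentence of (a) hold for arbitrary jointly stationary, square-integrable inputs.*

The vectors in (5) are the SRs of $\phi$ under $P_W$ and of $\psi$ under $P_V$. For nonnegative parameters, a geometric series gives the usual form $\sum_k\gamma_W^k\,\mathbb E_{P_W}[\phi(S_k)\mid S_0=s]$, and likewise for $q^*$. A left inverse of $\Phi$ is also what Keck et al. use when they speak of injective features (their Eq. 41).

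Part (b) contains their Proposition 1, whose matrix is a diagonal block of our block-triangular Jacobian. We prove the theorem in Appendix A, and their companion result on TD learning in Appendix B.

## 2.3 One identity replaces the spectral analysis

The idea is easiest to see for invertible $C$. Let $U=W-W^*$ and $R^*=R(W^*)$. The mean recurrent update is $-a_WRUCR^T$. Moreover $C=R^*K$, where $K$ is the positive definite moment matrix familiar from TD learning.

The resolvent identity gives $RUR^*=R^*UR$. This moves the variable matrix $R$ from the left of $U$ to its right:

$$C^{-1}\dot U=-a_W\,K^{-1}\,U\,(RKR^T).$$

For a symmetric rule $K$ is symmetric, and hence

$$\frac{d}{dt}\operatorname{tr}(U^TC^{-1}U)=-2a_W\big\|K^{-1/2}URK^{1/2}\big\|^2.\tag{6}$$

This holds exactly, however far $W$ is from $W^*$.

## 2.4 Asymmetric recurrent rules are stable up to a sharp threshold

Symmetry enters the proof in a single inequality. Examining that inequality gives the following supplement, which is not needed for Theorem 1.

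**Proposition 1.** *Let $a_W,a_V>0$ and $\delta=(\alpha_W-\beta_W)/a_W$. If $\gamma_W^2(1+\delta^2)<1$, then conclusions (b) and (c) hold. If $\gamma_W^2(1+\delta^2)>1$, there is an ergodic chain with one-hot inputs whose only equilibrium is unstable.*

The proof is in Appendix D. For the purely forward rule the threshold is $\gamma_W=1/\sqrt2$, just above the value $0.7$ used in the simulations of Keck et al.

# 3 Discussion

We have derived stability and convergence of the network from one Lyapunov inequality. The earlier proof requires a Fréchet derivative, its vectorization, the spectrum of a Kronecker product, four matrix lemmas, a check on the spectrum of $W^*$, and a general stochastic approximation theorem. The present one uses Cauchy–Schwarz, the resolvent identity, and geometric mixing of a finite chain. The model, the limit (5) and the positivity of $K$ are all in Keck et al. (2024). Our contribution is identity (6) and the resulting route to convergence.

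The shorter route also settles a point that linearization leaves open. In its complete form, the theorem of Kushner and Clark (1978) requires the iterates to return infinitely often to a compact subset of the basin of attraction. Local stability and boundedness alone do not ensure this. Our inequality holds on all of $\Omega$, so no such condition arises. It also applies to singular $C$, where the equilibria are not isolated and the Jacobian has zero eigenvalues.

Two limitations remain, both shared with the earlier analysis. The activation function is linear, and we do not prove that every run is bounded. Appendix C shows that a suitable projection enforces boundedness. It also shows that unprojected runs are bounded with high probability if they start near $z^*$ and take small steps.

# 4 Methods

## 4.1 Notation

For matrices, $\langle X,X'\rangle=\operatorname{tr}(X^TX')$, and $\|X\|$ is the associated norm. Outside Appendix C, expectations refer to stationary inputs $\phi_t,\psi_t$. We use the seminorm

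$$\|X\|_C^2=\mathbb E|X\phi_0|^2=\langle X,XC\rangle.$$

The letter $c$ denotes a positive constant that may change between occurrences.

## 4.2 Mean updates

Define

$$\begin{gathered}B_i=\frac{\alpha_i\mathbb E[\phi_1\phi_0^T]+\beta_i\mathbb E[\phi_0\phi_1^T]}{a_i},\qquad K_i=C-\gamma_iB_i,\\ G=\frac{\alpha_V\mathbb E[\psi_1\phi_0^T]+\beta_V\mathbb E[\psi_0\phi_1^T]}{a_V}.\end{gathered}\tag{7}$$

Substitute (2) into (3) and take expectations. Since $W$ commutes with $R$, the components of $F$ are

$$F_W=a_WR(B_W-WC)R^T,\qquad F_V=a_V(G-VRK_V)R^T.\tag{8}$$

# A Convergence proofs

## A.1 Equilibria of the model

For $j,k\in\{0,1\}$, Cauchy–Schwarz and stationarity give

$$\big|\langle X',X\,\mathbb E[\phi_j\phi_k^T]\rangle\big|=\big|\mathbb E[(X'\phi_k)\cdot(X\phi_j)]\big|\le\|X'\|_C\|X\|_C.$$

When $X'=X$, the expectations for $(j,k)=(1,0)$ and $(0,1)$ coincide, and their weights in $B_i$ sum to one. Therefore

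$$\langle X,XK_i\rangle\ge(1-\gamma_i)\|X\|_C^2,\qquad|\langle X',XK_i\rangle|\le c\|X'\|_C\|X\|_C.\tag{9}$$

In particular, $XK_i=0$ if and only if $\|X\|_C=0$.

Let $N$ be the orthogonal projection onto $\ker C$, and put $\hat C=C+N$ and $\hat K_i=K_i+N$. If $C$ is invertible, the hats can be ignored. By (9), $x^T\hat K_ix>0$ for $x\ne0$, so $\hat K_i$ is invertible, as is $\hat C$. Since $N\phi_t=0$ almost surely, we have $B_iN=K_iN=0$ and $GN=0$. Thus $\hat C^{-1}C=\hat K_i^{-1}K_i=I-N$.

Set $W^*=B_W\hat C^{-1}$. Then $I-\gamma_WW^*=\hat K_W\hat C^{-1}$, so $R^*=R(W^*)=\hat C\hat K_W^{-1}$ exists. Set also $V^*=G\hat K_V^{-1}(R^*)^{-1}$ and $z^*=(W^*,V^*)$. These matrices satisfy

$$W^*C=B_W,\qquad R^*K_W=C,\qquad V^*R^*K_V=G.\tag{10}$$

Write $U=W-W^*$ and $Y=V-V^*$. Multiply $(R^*)^{-1}-R^{-1}=\gamma_WU$ by $R$ on one side and by $R^*$ on the other. The two possible orders yield

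$$R-R^*=\gamma_WR^*UR,\qquad RUR^*=R^*UR,\tag{11}$$

where the second identity is trivial if $\gamma_W=0$. By (10) and (11), the mean updates become

$$\begin{aligned}F_W&=-a_WRUCR^T=-a_WR^*\,UR\,K_WR^T,\\ F_V&=-a_V\,(YR+\gamma_WV^*R^*\,UR)\,K_VR^T.\end{aligned}\tag{12}$$

Thus $F_W=0$ exactly when $\|UR\|_C=0$. In that case, $F_V=0$ exactly when $\|YR\|_C=0$. The equilibria are therefore the zeros of

$$\mathcal E(z)=\|UR\|_C^2+\|YR\|_C^2=\mathbb E|Up|^2+\mathbb E|Yp|^2,$$

and $z^*$ is one of them. Since $p-p^*=\gamma_WR^*Up$ and $q-q^*=\gamma_V\big(Yp+V^*(p-p^*)\big)$, we have

$$\mathbb E|p-p^*|^2+\mathbb E|q-q^*|^2\le c\,\mathcal E(z).\tag{13}$$

This proves the first sentence of (a). If $C$ is invertible, then $\|\cdot\|_C$ is a norm, and so on each compact subset of $\Omega$

$$\|U\|^2+\|Y\|^2\le c\,\mathcal E(z).\tag{14}$$

## A.2 Stability and convergence of the model

Now let $\alpha_W=\beta_W>0$ and $a_V>0$.

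**Proposition 2.** *There is an inner product $\langle\cdot,\cdot\rangle_*$ on the space of weights such that*

$$\langle z-z^*,F(z)\rangle_*\le-\mathcal E(z)\qquad\text{for all }z\in\Omega.\tag{15}$$

*Proof.* The matrix $\hat K_W$ is symmetric and positive definite. Use (12), the relation $\hat C^{-1}R^*=\hat K_W^{-1}$, and then (9) with $X=\hat K_W^{-1/2}UR$:

$$\langle U,\hat C^{-1}F_W\rangle=-a_W\langle UR,\hat K_W^{-1}UR\,K_W\rangle\le-c_1\|UR\|_C^2.\tag{16}$$

For the second layer, (12), (9) and the arithmetic–geometric mean inequality give

$$\begin{aligned}\langle Y,F_V\rangle&\le-a_V(1-\gamma_V)\|YR\|_C^2+c\|YR\|_C\|UR\|_C\\&\le-c_2\|YR\|_C^2+c_3\|UR\|_C^2.\end{aligned}\tag{17}$$

The constants $c_1,c_2,c_3>0$ do not depend on $z$. Hence (15) holds for

$$\langle(U,Y),(U',Y')\rangle_*=\frac{c_2+c_3}{c_1c_2}\langle U,\hat C^{-1}U'\rangle+\frac1{c_2}\langle Y,Y'\rangle.\qquad\square$$

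*Proof of (b).* By (15), $|z-z^*|_*$ never increases along the mean dynamics, which gives Lyapunov stability. Let $C$ be invertible. Then (14) gives uniqueness, and on a ball around $z^*$ it gives

$$\langle z-z^*,F(z)\rangle_*\le-c|z-z^*|_*^2.$$

This implies exponential stability. Taking $z=z^*+hu$ and $h\to0$ shows that the Jacobian $J$ satisfies $\langle u,Ju\rangle_*\le-c|u|_*^2$. Adding this inequality for the real and imaginary parts of an eigenvector shows that its eigenvalue has real part at most $-c$. $\square$

*Proof of (c).* Every bounded run stays in one of the compact sets

$$D_r=\{z\in\Omega:\|W\|+\|V\|+\|R(W)\|\le r\},\qquad r\in\mathbb N.$$

The functions $f$ and $\mathcal E$ are smooth on $\Omega$, hence Lipschitz on each $D_r$. By (15) and Lemma 1 below, $\mathcal E(z_t)\to0$ on almost every bounded run. Since $\pi$ is strictly positive, (13) and (14) give the claims. $\square$

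Note that (17) does not use symmetry. If $W$ is held at a recurrent equilibrium, the feedforward layer is thus stable whatever the recurrent parameters are.

## A.3 Identifying the limiting activities

For Markov inputs, $C=\Phi\Pi\Phi^T$, $\mathbb E[\phi_1\phi_0^T]=\Phi P^T\Pi\Phi^T$ and $\mathbb E[\phi_0\phi_1^T]=\Phi\Pi P\Phi^T$. The mixed moments have the same form, with $\Psi$ as the left factor. Hence

$$K_i=\Phi(I-\gamma_iP_i^T)\Pi\Phi^T,\qquad G=\Psi P_V^T\Pi\Phi^T.$$

Applying (9) to one-hot inputs shows that $I-\gamma_iP_i^T$ is invertible. If $\Phi$ has a left inverse, we can cancel $\Pi\Phi^T$ on the right in (10), and obtain

$$R^*\Phi=\Phi(I-\gamma_WP_W^T)^{-1},\qquad V^*R^*\Phi=\Psi P_V^T(I-\gamma_VP_V^T)^{-1}.$$

The second equation gives $\Psi+\gamma_VV^*R^*\Phi=\Psi(I-\gamma_VP_V^T)^{-1}$. This proves (5) and completes the proof of Theorem 1. $\square$

# B Convergence of symmetrized TD learning

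Let $\alpha+\beta>0$ and $\gamma\in[0,1)$. The tabular rule of Keck et al. (2024, Appendix E) updates a matrix $M$ in the direction

$$\alpha\big(\phi(s)+\gamma Me_{s'}-Me_s\big)e_s^T+\beta\big(\phi(s')+\gamma Me_s-Me_{s'}\big)e_{s'}^T.$$

Its mean is $-(\alpha+\beta)(M-M^*)K$, where

$$M^*=\Phi(I-\gamma P_{\alpha,\beta}^T)^{-1},\qquad K=(I-\gamma P_{\alpha,\beta}^T)\Pi.$$

This $K$ is the matrix (7) for one-hot inputs. By (9), inequality (15) holds for the ordinary inner product, with $\mathcal E(M)=(\alpha+\beta)(1-\gamma)\|M-M^*\|_\Pi^2$. Lemma 1 then gives $M_t\to M^*$ on almost every bounded run.

# C Auxiliary results

We use one standard fact (Levin et al., 2009, Theorem 4.9). For a finite ergodic chain there are $c>0$ and $\rho\in(0,1)$ with

$$\sum_{s'}|P^j(s,s')-\pi(s')|\le c\rho^j\qquad\text{for all }s\text{ and all }j\ge0.\tag{18}$$

The following lemma is of a familiar type. Its telescoping step is an elementary counterpart of the Poisson equation method (Benveniste et al., 1990). Its last step is a known fact about real sequences (Alber et al., 1998). We prove both.

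**Lemma 1.** *Let $D$ be a compact subset of a Euclidean space. Suppose that $f(\cdot,s,s')$ and $\mathcal E\ge0$ are Lipschitz on $D$, and that the stationary mean $F$ of $f$ satisfies $\langle z-z^*,F(z)\rangle\le-\mathcal E(z)$ there. Run (4) from $z_0\in D$ until the first time $\tau$ with $z_\tau\notin D$. Then $\mathcal E(z_t)\to0$ almost surely on $\{\tau=\infty\}$.*

*Proof.* Put

$$u_t(s,s')=\langle z_t-z^*,\,f(z_t,s,s')-F(z_t)\rangle$$

for $0\le t<\tau$, and $u_t=0$ otherwise. Expanding $|z_{t+1}-z^*|^2$ and summing gives, for every $T$,

$$|z_{T\wedge\tau}-z^*|^2+2\sum_{t<T\wedge\tau}\varepsilon_t\mathcal E(z_t)\le|z_0-z^*|^2+c\|\varepsilon\|_2^2+2\sum_{t<T}\varepsilon_tu_t(S_t,S_{t+1}).\tag{19}$$

To bound the expectation of the last sum, write $u_t=d_0+\dots+d_t$ with $d_k=u_k-u_{k-1}$. Then $\|d_k\|_\infty$ is at most $c\varepsilon_{k-1}$ for $0<k<\tau$, at most $c$ for $k\in\{0,\tau\}$, and zero for $k>\tau$. With the convention $\varepsilon_{-1}=1$, it follows that

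$$b_k:=\mathbb E\|d_k\|_\infty\le c\big(\varepsilon_{k-1}+\mathbb P[\tau=k]\big),$$

so $b$ is square-summable.

The function $d_k$ is determined by $S_0,\dots,S_k$, and has mean zero under $\pi(s)P(s,s')$. Conditioning on $S_0,\dots,S_k$ and using (18) gives

$$|\mathbb E\,d_k(S_{k+j},S_{k+j+1})|\le c\rho^jb_k.$$

By Cauchy–Schwarz,

$$\mathbb E\sum_{t<T}\varepsilon_tu_t(S_t,S_{t+1})\le c\sum_{j\ge0}\rho^j\sum_{k\ge0}\varepsilon_{k+j}b_k\le\frac{c\,\|\varepsilon\|_2\|b\|_2}{1-\rho}.\tag{20}$$

Take expectations in (19) and let $T\to\infty$. This shows that $\sum_{t<\tau}\varepsilon_t\mathcal E(z_t)<\infty$ almost surely.

On $\{\tau=\infty\}$, the sequence $x_t=\mathcal E(z_t)$ satisfies $|x_{t+1}-x_t|\le c\varepsilon_t$. Hence $|x_{t+1}^2-x_t^2|\le c\varepsilon_t(2x_t+c\varepsilon_t)$, which is almost surely summable. So $x_t$ converges. Its limit is zero, because $\sum\varepsilon_tx_t<\infty$ and $\sum\varepsilon_t=\infty$. $\square$

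**Boundedness.** The proof also shows two ways of meeting the boundedness assumption.

First, let $D\subset\Omega$ be compact and convex, and let it contain $z_0$ and $z^*$. Follow each update by the nearest-point projection onto $D$ in the norm $|\cdot|_*$. This increases neither the distance to $z^*$ nor the length of the step. The proof therefore applies with $\tau=\infty$, and the projected rule converges almost surely.

Second, without projection, let $D\subset\Omega$ be a closed $|\cdot|_*$-ball of radius $r$ around $z^*$ containing $z_0$. Since $\|b\|_2\le c(1+\|\varepsilon\|_2)$, inequalities (19) and (20) give

$$r^2\,\mathbb P[\tau<\infty]\le|z_0-z^*|_*^2+c\big(\|\varepsilon\|_2+\|\varepsilon\|_2^2\big).$$

Here $c$ depends neither on $z_0$ nor on the step sizes. The exit probability is thus small for a nearby start and small steps.

# D Proof of the threshold for asymmetric rules

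We drop the subscript $W$, and write $v^\dagger$ for the conjugate transpose.

*Stability.* Let $\gamma\sqrt{1+\delta^2}<1$. Only the inequality in (16) needs a new proof. Consider the sector $\Sigma=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>|\operatorname{Im}\zeta|\}$. A product of two of its elements has positive real part.

For complex $v\ne0$, let $w=v^\dagger\mathbb E[\phi_1\phi_0^T]v$. Then $|w|\le v^\dagger\hat Cv$ by Cauchy–Schwarz, and

$$v^\dagger\hat Kv=v^\dagger\hat Cv-\gamma\operatorname{Re}w-\mathrm i\gamma\delta\operatorname{Im}w.$$

This lies in $\Sigma$, because $\operatorname{Re}w+|\delta\operatorname{Im}w|\le\sqrt{1+\delta^2}\,|w|$. Writing $v=\hat Ku$, we also get $v^\dagger\hat K^{-1}v=\overline{u^\dagger\hat Ku}\in\Sigma$.

Let $Q$ be the positive square root of the symmetric part of $\hat K$. The matrix $Q^{-1}\hat KQ^{-1}$ is the identity plus a skew-symmetric matrix, so it has an orthonormal eigenbasis $y_j$. Its eigenvalues $\mu_j=(Q^{-1}y_j)^\dagger\hat K(Q^{-1}y_j)$ lie in $\Sigma$. With $v_j=Qy_j$ we have $\hat K=\sum_j\mu_jv_jv_j^\dagger$. For real $X\neq0$ it follows that

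$$\langle X,\hat K^{-1}X\hat K\rangle=\operatorname{Re}\sum_j\mu_j\,(Xv_j)^\dagger\hat K^{-1}(Xv_j)>0.$$

This quadratic form is positive definite, so it is at least $c\|X\|_C^2$. Now take $X=UR(I-N)$. Since $(I-N)\hat K(I-N)=K$ and $\|X\|_C=\|UR\|_C$, we obtain (16).

*Instability.* Let $\gamma\sqrt{1+\delta^2}>1$. Take $\Phi=I$, and let $P$ be the cyclic shift on $n$ states. Then $C=I/n$, and $I-\gamma W^*$ has the eigenvalues

$$\nu=1-\gamma\cos\omega-\mathrm i\gamma\delta\sin\omega,\qquad e^{\mathrm in\omega}=1.$$

By (12), the linearized recurrent dynamics are $\dot U=-(a/n)R^*U(R^*)^T$. If $v$ is an eigenvector for $\nu$, then $vv^T$ is an eigenvector of this map, with eigenvalue $-a/(n\nu^2)$. Its real part is positive exactly when

$$\gamma\big(\cos\omega+|\delta\sin\omega|\big)>1.$$

The maximum of the left side over real $\omega$ is $\gamma\sqrt{1+\delta^2}$, so some admissible $\omega$ satisfies this for large $n$. Finally, replace $P$ by $(1-h)P+hI$ with small $h>0$. The chain becomes ergodic, and by continuity an eigenvalue with positive real part remains. The equilibrium, which is unique by (14), is therefore unstable. $\square$
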